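# Lower Bounds on Generalization Guarantees from Local Stability in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability-based generalization bounds perturb each training sample, record which perturbed copies are misclassified, and convert this record into a bound on the true error. We determine how much such a record can prove about linear classifiers, for which true robustness is known to remove most of the dependence on the dimension. Let the inputs lie in the unit ball of an arbitrary norm on $\mathbb R^d$, and let perturbations have radius $\epsilon\le 1/8$. Every valid bound that reads $Q$ predictions near the training samples needs

$$\Omega\!\left(\frac{d}{1+\epsilon^2\ln Q}\right)$$

samples to certify a small constant error, even for a perfectly accurate and robust model. The perturbations may be random, adaptive and designed from the whole training set. In the maximum norm, uniform noise attains this rate. Bounds that add the fraction of unstable samples at a fixed threshold gain only a constant factor over the VC sample size, however many neighbors they draw. The main tool is a covering theorem for convex bodies defined by relative entropy.

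## 1. Introduction

A model that behaves consistently around its training samples is expected to perform well on new data. Xu and Mannor [2] made this precise by partitioning the sample space and bounding the variation of the loss in each cell. Kawaguchi et al. [3] reduced the uncertainty term of that bound. Than et al. [4] replaced its global robustness term with a weighted sum of local ones.

Nuhu et al. [1] recently proposed a further refinement. Their analyzer draws $\kappa$ neighbors of every training sample and marks the sample as unstable when too many are misclassified. Under the 0–1 loss, only unstable samples contribute to their robustness term, and the values they report on ImageNet are non-vacuous. They name better partitioning and a smaller uncertainty term as the next steps.

This paper asks how far any such improvement can go. We allow any way of choosing neighbors and any formula for turning the predictions into a bound. We study linear classifiers, which are a favorable case for the approach. If their weights are visible, robustness at radius $\epsilon$ lowers the sample size from order $d$ to $O(\epsilon^{-2})$ in the Euclidean norm and to $O(\epsilon^{-2}\ln d)$ in the maximum norm [6, 7]. A lower bound for linear classifiers also applies to every architecture that can represent them.

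Random noise is known to be inefficient at finding a decision boundary in high dimension [8]. That fact leaves room for cleverer neighbors, which could use the training set or exploit the shape of the norm. We show that neither improves the rate. There are three contributions.

- **A lower bound for every norm and every analyzer.** Reading $Q$ predictions improves the VC sample size by a factor of at most $O(1+\epsilon^2\ln Q)$. When $n\ln(dQ)=o(d)$, every valid bound returns $1-o(1)$ on some model with zero error.
- **A limit for the statistic of [1].** With instability threshold $\tau$, the factor is $O(1+\epsilon^2\ln(1/\tau))$ for every $\kappa$. We also show that the dimension-free bound stated in [1] cannot hold for all learning algorithms.
- **A matching upper bound.** In the maximum norm, $\kappa$ uniformly random neighbors per sample achieve the optimal sample size $\Theta\big(d/(1+\epsilon^2\ln(d\kappa))\big)$, up to nearly exponential $\kappa$.

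Section 2 fixes the setting, and Section 3 states the results and compares them with earlier work. Section 4 describes the construction. Sections 5 and 6 discuss consequences and limitations. Appendix A proves the lower bounds, and Appendix B proves the upper bound.

## 2. Preliminaries

### 2.1 Terminology Definitions

Fix a norm on $\mathbb R^d$ with unit ball $B$, and a radius $\epsilon>0$. Samples are pairs $(x,y)\in B\times\{-1,1\}$. A linear model $a\in\mathbb R^d$ predicts the sign of $\langle a,x\rangle$, and it errs on $(x,y)$ when $y\langle a,x\rangle\le0$.

**Neighbor.** A neighbor of $(x,y)$ is a pair $(x+\epsilon\xi,y)$ with $\xi\in B$.

**Unstable sample.** Following [1], a sample is unstable if at least a fraction $\tau\in(0,1]$ of its $\kappa$ generated neighbors are misclassified.

**Ideal pair.** A distribution $\mathbb P$ and a model $a^*$ form an ideal pair if the two labels are equally likely and $a^*$ correctly classifies every neighbor of every point in the support of $\mathbb P$.

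### 2.2 Notations

The training set $S=((x_i,y_i))_{i\le n}$ is drawn iid from $\mathbb P$. A learning algorithm is a map $S\mapsto\mathcal A_S$ to linear models. We write $\mathcal R$ for the true error, $\hat{\mathcal R}_S$ for the training error, and $\widetilde n$ for the number of unstable training samples.

For a compact convex set $M$, the volume is $|M|$ and the support function is $h_M(w)=\max_{z\in M}\langle w,z\rangle$. Relative entropy is $D(\cdot\|\cdot)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. They never depend on the norm.

### 2.3 Robustness-based generalization bounds

Fix a partition of the sample space into $K$ cells before drawing $S$. Let $n_j$ count the training samples in cell $j$. Let $\omega_j$ be the largest difference in loss between a training sample and another point of that cell, with $\omega_j=0$ if $n_j=0$. For the 0–1 loss, each of the following holds with probability at least $1-\delta$.

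**Theorem 1 (Xu and Mannor [2]).**

$$\mathcal R(\mathcal A_S)\le\hat{\mathcal R}_S(\mathcal A_S)+\max_j\omega_j+\sqrt{\frac{2K\ln2+2\ln(1/\delta)}{n}}.$$

**Theorem 2 (Than et al. [4], building on [3]).**

$$\mathcal R(\mathcal A_S)\le\hat{\mathcal R}_S(\mathcal A_S)+\sum_j\frac{n_j}{n}\omega_j+u,\qquad u=O\!\left(\sqrt{\frac{K\ln(2K/\delta)}{n}}+\frac{K\ln(2K/\delta)}{n}\right).$$

Corollary 1 of [1] clusters stable and unstable samples separately, retains only the unstable cells in the sum, and keeps an uncertainty term of this order. Since $\omega_j\le1$, it implies

$$\mathcal R(\mathcal A_S)\le\hat{\mathcal R}_S(\mathcal A_S)+\frac{\widetilde n}{n}+u.\tag{1}$$

### 2.4 Bounds computed from neighbors

The right side of (1) depends on the model only through its predictions near the training set. The next two definitions isolate this feature.

**Definition 1 (Neighbor rule).** A neighbor rule assigns to each training set $S$ a probability distribution $\pi_S$ on pairs $(i,\xi)\in\{1,\dots,n\}\times B$. The neighbor error of a model $a$ is

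$$\gamma_S(a)=\pi_S\{(i,\xi):y_i\langle a,x_i+\epsilon\xi\rangle\le0\}.$$

**Definition 2 (Local bound).** A local bound with budget $Q\ge1$ is a randomized procedure that receives $S$ and the model's predictions on $S$. It adaptively requests predictions at up to $Q$ neighbors of training samples, and then outputs a number $U$. It is *valid* if

$$\Pr[\mathcal R(\mathcal A_S)\le U]\ge0.99$$

for every distribution and every learning algorithm.

No limit is placed on computation. The analyzer of [1] has budget $Q=n\kappa$.

## 3. Limits of Local Stability for Generalization

### 3.1 Lower bounds and their tightness

Throughout this section, $d\ge1000$, $n\ge1$ and $0<\epsilon\le1/8$. The norm is arbitrary unless specified.

**Theorem 3 (Stable models with hidden errors).** For every neighbor rule and every $\beta\in(0,1/2]$, there are an ideal pair $(\mathbb P,a^*)$ and a learning algorithm such that, with probability at least $0.9$ over $S\sim\mathbb P^n$,

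$$\hat{\mathcal R}_S(\mathcal A_S)=0,\qquad\gamma_S(\mathcal A_S)\le\beta,\qquad\mathcal R(\mathcal A_S)\ge c\min\left\{1,\frac{d}{n\,(1+\epsilon^2\ln(1/\beta))}\right\}.$$

With somewhat fewer samples, the model can be wrong almost everywhere.

**Theorem 4 (Complete vacuousness).** Theorem 3 also holds with its last inequality replaced by

$$\mathcal R(\mathcal A_S)\ge1-\frac{Cn\ln(d/\beta)}{d}.$$

When $\beta$ is small, a local bound cannot distinguish these models from $a^*$. To be valid for them, it must be loose for $a^*$.

**Corollary 1 (All local bounds).** For every valid local bound with budget $Q$, there is an ideal pair $(\mathbb P,a^*)$ such that the bound, applied to $a^*$, outputs

$$U\ge\max\left\{c\min\left\{1,\frac{d}{n\,(1+\epsilon^2\ln Q)}\right\},\ 1-\frac{Cn\ln(dQ)}{d}\right\}$$

with probability at least $0.88$.

Bounds of the form (1) discard rare misclassifications, so they do not obtain even the logarithmic benefit of a larger budget.

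**Corollary 2 (The unstable fraction).** Generate $\kappa$ neighbors of each sample by any randomized procedure that depends only on $S$. Suppose that $u$ is a number for which (1) holds with probability at least $0.99$, for every distribution and learning algorithm. Then, regardless of $\kappa$,

$$u\ge c\qquad\text{whenever}\qquad n\le\frac{d}{1+\epsilon^2\ln(1/\tau)}.$$

**Remark 1 (The bounds stated in [1]).** Fix $K$ and $\kappa$, and choose $n$ so that the uncertainty term of [1] is below $1/2$. Apply Theorem 4 with $\beta=1/(100n\kappa)$ and let $d$ grow. With probability at least $0.89$, no training sample is misclassified or unstable, while the true error tends to $1$.

The definition in Section 1 of [1] requires a stable sample to be correctly classified itself, so the hypothesis of negligible loss on the stable subset is satisfied. Hence Corollary 1 of [1] fails for some learning algorithms. So does Theorem 5 of [1], which coincides with it under that definition. Their proof applies multinomial concentration to a partition that depends on $S$ through the trained model. Theorems 1 and 2 use fixed partitions and are unaffected.

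The next theorem shows that the factor $1+\epsilon^2\ln Q$ can be achieved.

**Theorem 5 (A matching local bound).** Let $B=[-1,1]^d$ and

$$d_\kappa=\min\left\{d,\ \frac1{\epsilon^2}\left(\frac d{\ln(d\kappa)}+\ln d\right)\right\}.$$

Draw $\kappa$ neighbors of each training sample, with independent perturbations uniform on $B$. If all training samples and all these neighbors are correctly classified, output

$$U=C\,\frac{d_\kappa}{n}\ln\left(2+\frac n{d_\kappa}\right).$$

Otherwise output $1$. For a suitable $C$, this local bound is valid.

**Corollary 3 (Optimal sample size).** Fix a sufficiently small absolute constant $r_0>0$. Let $n^*$ be the least $n$ for which some valid local bound with budget $n\kappa$ outputs $U\le r_0$ with probability at least $1/2$ on every ideal pair. For every norm,

$$n^*\ge\frac{d}{1+\epsilon^2\ln(d\kappa)}.$$

For the maximum norm this is tight up to a constant factor whenever $\ln(d\kappa)\le d/\ln d$.

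### 3.2 Comparison with earlier bounds

Margin lower bounds, such as those of Grønlund et al. [14], permit access to the weights. They therefore cannot exceed the margin upper bounds, which are dimension-free in the Euclidean norm. Gastpar et al. [13] show that algorithm-independent bounds cannot be uniformly tight in overparameterized settings. Our use of indistinguishable models is in the same spirit. Here, however, the bound only has to succeed on ideal pairs, where a margin bound does succeed.

Fawzi et al. [8] compare random and adversarial perturbations. Yang et al. [9] limit the radii that randomized smoothing can certify, and Ashtiani et al. [10] study the queries needed to certify a robust loss. These works concern the certification of robustness. A local bound only has to certify the ordinary error, and it may use the training set in any way.

Robey et al. [11] and Raman et al. [12] study the learnability of probabilistically robust losses. Von Berg et al. [15] derive generalization from the distance to the decision boundary under distributional assumptions. To our knowledge, the trade-off between samples and local queries in Corollary 3 was not previously determined for any norm.

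## 4. Construction of the Hard Instances

### 4.1 Hiding errors in a hyperplane

Choose a unit vector $e$ and a functional $f$ of dual norm one with $f(e)=1$. Identify $\ker f$ with $\mathbb R^m$, where $m=d-1$. Put

$$B_0=B\cap\ker f,\qquad\Pi\xi=\xi-f(\xi)e.$$

Then $B_0$ is a symmetric convex body in $\mathbb R^m$, and $\Pi B\subseteq2B_0$.

Given a distribution $\rho$ on $B_0$ and $q\in(0,1]$, define $\mathbb P_{\rho,q}$ as follows. Draw a uniform label $y$, independently draw $g\sim(1-q)\delta_0+q\rho$, and set

$$x=y(e+g)/2.$$

Since $yf(x+\epsilon\xi)\ge1/2-\epsilon>0$, the pair $(\mathbb P_{\rho,q},f)$ is ideal. The atom at zero is the usual device for obtaining a $1/n$ rate [24].

For $w\in\mathbb R^m$, consider the model $x\mapsto f(x)-\langle w,\Pi x\rangle$. It errs exactly when $\langle w,g\rangle\ge1$. If $\langle w,g_i\rangle=0$, its signed output at the neighbor $(i,\xi)$ is at least

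$$\tfrac12-\epsilon-2\epsilon\,|\langle w,\Pi\xi/2\rangle|.$$

This is positive whenever $|\langle w,\Pi\xi/2\rangle|\le\theta$, where

$$\theta=\frac1{6\epsilon}\ge\frac43.$$

Let $\mu_S$ be the law of $\pm\Pi\xi/2$, with $(i,\xi)\sim\pi_S$ and an independent uniform sign. It is a symmetric measure on $B_0$. The model has zero training error, neighbor error at most $\beta$, and true error at least $qr$, provided that

$$\langle w,g_i\rangle=0\ \text{ for all }i,\qquad\mu_S\{|\langle w,\cdot\rangle|>\theta\}\le\beta,\qquad\rho\{\langle w,\cdot\rangle\ge1\}\ge r.\tag{2}$$

Our learning algorithm returns such a model when one exists, and returns $f$ otherwise. All distributions $\rho$ used for this purpose have finite support, so the choice is measurable.

### 4.2 Entropy bodies

For a symmetric probability measure $\nu$ on $B_0$ and $t>0$, define

$$T_t(\nu)=\overline{\left\{\int g\,d\rho(g):D(\rho\|\nu)\le t\right\}},\qquad\Lambda_\nu(w)=\ln\int e^{\langle w,g\rangle}d\nu(g).$$

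The set $T_t(\nu)$ is compact, convex and symmetric. It has two roles. For data, it contains the means of distributions that reveal at most $t$ nats per sample. For perturbations, it describes how far roughly $e^t$ draws can reach.

**Lemma 1 (Basic properties).**

- (a) If $s\ge t$, then $T_s(\nu)\subseteq(s/t)T_t(\nu)$.
- (b) $T_t(\nu)\cup T_t(\nu')\subseteq T_{t+\ln2}\big((\nu+\nu')/2\big)$.
- (c) $\Lambda_\nu(w)\ge h_{T_t(\nu)}(w)-t$.
- (d) If $h_{T_t(\nu)}(w)\le1$, then $\Lambda_\nu(tw)\le t$ and $\nu\{|\langle w,\cdot\rangle|>1\}\le2e^{-t}$.

Part (a) allows these bodies to grow linearly in $t$. Our main lemma shows that, measured by covering with one extremal body, they grow only like $\sqrt t$. This square root produces the $\epsilon^2$ in Theorem 3.

**Lemma 2 (One body covers all the others).** There is an absolute constant $C_0\ge1$ with the following property. For every $t\ge1$, there is a finitely supported symmetric $\nu_*$ on $B_0$ such that $T=T_t(\nu_*)$ has positive volume and, for every symmetric $\nu$ on $B_0$:

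- (a) $|T_t(\nu)|\le2|T|$;
- (b) for every integer $k\ge1$, the set $k^{-1/2}T_{kt}(\nu)$ is covered by at most $C_0^m$ translates of $2T$.

The closest results we know are the volume bounds for polytopes with few vertices [19] and for centroid bodies [20]. Exponential tilting as a tool for volume estimates is taken from Klartag and from Klartag and E. Milman [20].

### 4.3 Separating the mean from the neighbors

We place the population mean at a uniformly random point of an entropy body. A short training set cannot locate it within a set of small volume, so some hyperplane separates it from what the analyzer can reach. The proof uses the volume form of Fano's inequality, as in [21].

**Lemma 3 (Separation).** Let $\nu$ be symmetric and finitely supported on $B_0$, and let $T=T_t(\nu)$ have positive volume. For each $S$, let $M_S\supseteq T$ be a symmetric convex body with $|M_S|\le\Gamma|T|$. Suppose that $q,b,\eta\in(0,1]$ satisfy

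$$\Gamma\,(5/\eta)^{20nq}\,(b+\eta)^m\le e^{-20(nqt+1)}.\tag{3}$$

Then there is a distribution $\rho$ with $D(\rho\|\nu)\le t$ such that, with probability at least $0.9$ over $S\sim\mathbb P_{\rho,q}^n$, some $v\in\mathbb R^m$ satisfies

$$\langle v,g_i\rangle=0\ \text{ for all }i,\qquad h_{M_S}(v)\le1,\qquad\int\langle v,g\rangle\,d\rho(g)\ge b.\tag{4}$$

## 5. Results and Discussion

Table 1 lists the sample sizes needed to certify a small constant error on ideal pairs in the maximum norm.

| Information used | Sample size | Source |
|---|---|---|
| Training error only | $\Theta(d)$ | [5] and Corollary 1 |
| Unstable fraction as in (1), any $\kappa$ | $\Omega\big(d/(1+\epsilon^2\ln(1/\tau))\big)$ | Corollary 2 |
| Any use of $\kappa$ neighbors per sample | $\Theta\big(d/(1+\epsilon^2\ln(d\kappa))\big)$ | Corollary 3 |
| The weights of the model | $O(\epsilon^{-2}\ln d)$ | [6] |

*Table 1. The upper bound in the third row assumes $\ln(d\kappa)\le d/\ln d$. All lower bounds hold in every norm.*

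For fixed $\epsilon$ and large $d$, matching the last row requires $\exp(\Omega(d/\ln d))$ neighbors. Matching the Euclidean margin bound requires $\exp(\Omega(d))$.

The experiments in [1] use $\epsilon=0.1$, $\tau=0.2$ and $\kappa=20$. Read $\epsilon$ relative to the radius of the input domain, and take $d=224\cdot224\cdot3$. The denominators in the second and third rows are then about $1.02$ and $1.15$. Our constants are not optimized, so these figures only locate the regime: the logarithmic gain has not yet begun.

## 6. Conclusion

Predictions at nearby points carry a limited amount of evidence about generalization. In every norm, they improve the sample size for linear classifiers by a factor of at most $O(1+\epsilon^2\ln Q)$, and uniform noise attains this in the maximum norm. A better partition or uncertainty term computed from the same information cannot pass this limit.

The lower bounds concern guarantees that hold for all learning algorithms, and the hard algorithm is tailored to the distribution and the analyzer. They do not cover bounds that use weights, real-valued scores, distant queries, held-out data or properties of the optimizer. For $d_\kappa\ll n\le d^{O(1)}$, a factor $\ln(n/d_\kappa)$ remains between Corollary 1 and Theorem 5. It is also open which other norms attain the optimal rate.

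## Appendix A. Proofs of the Lower Bounds

### A.1 Proof of Lemma 1

(a) The measure $\nu$ has mean zero. Replacing $\rho$ by $(t/s)\rho+(1-t/s)\nu$ multiplies its mean by $t/s$ and, by convexity, its relative entropy by at most $t/s$.

(b) The mixture dominates both $\nu/2$ and $\nu'/2$.

(c) This follows from the Gibbs variational formula

$$\Lambda_\nu(w)=\sup_\rho\left\{\int\langle w,g\rangle\,d\rho-D(\rho\|\nu)\right\}.$$

(d) By (a), $\int\langle w,g\rangle\,d\rho\le\max\{1,D(\rho\|\nu)/t\}$ for every $\rho$. The variational formula gives $\Lambda_\nu(tw)\le t$. If $\nu\{\langle w,\cdot\rangle>1\}\ge e^{-t}$, conditioning on this event would produce a point of $T_t(\nu)$ at which $w$ exceeds $1$. Symmetry handles the other tail. ∎

### A.2 Proof of Lemma 2

We use two classical results.

- **Milman's ellipsoid [16].** There is an absolute constant $C_M$ such that every symmetric convex body $T\subset\mathbb R^m$ has a centered ellipsoid $\mathcal E$ for which each of $T,\mathcal E$ is covered by $C_M^m$ translates of the other.
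- **The entropy power inequality [17].** Independent random vectors in $\mathbb R^m$ with bounded densities and bounded supports satisfy $e^{2H(\sum_l X_l)/m}\ge\sum_l e^{2H(X_l)/m}$, where $H$ is differential entropy.

**Step 1: the choice of $\nu_*$.** The supremum of $|T_t(\nu)|$ over symmetric $\nu$ on $B_0$ is positive and finite. It is approached by finitely supported measures. Indeed, push $\nu$ forward by an odd map with finite range in $B_0$ that moves each point by a vector in $\alpha B_0$. The image $\nu_\alpha$ satisfies $T_t(\nu)\subseteq T_t(\nu_\alpha)+\alpha B_0$ by data processing, and adding $\alpha B_0$ changes the volume by $O(\alpha)$ as $\alpha\to0$.

Choose a finitely supported $\nu_*$ attaining at least half the supremum. This proves (a).

Let $\mathcal E$ be a Milman ellipsoid of $T$. Fix $\nu$ and $k$, and put

$$s=kt,\qquad M=\mathcal E+k^{-1/2}T_s(\nu).$$

Steps 2 and 3 construct a symmetric $\nu'$ on $B_0$ with

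$$|M|\le(16e^3)^m\,|\mathcal E+T_t(\nu')|.\tag{5}$$

**Step 2: tilting.** Let $X$ be uniform on $M$. Write $X=X^0+k^{-1/2}p$, where $k^{-1/2}p$ is the point of $k^{-1/2}T_s(\nu)$ nearest to $X$ in the Euclidean norm defined by $\mathcal E$. Then $X^0\in\mathcal E$ and $p\in T_s(\nu)$. Define

$$F(\lambda)=\Lambda_\nu(\lambda)-\frac sm\ln\mathbb E\exp\left(\frac m{2s}\langle\lambda,p\rangle\right).$$

We have $F(0)=0$, and Lemma 1(c) gives $F(\lambda)\ge\frac12h_{T_s(\nu)}(\lambda)-s$. The function $F$ depends only on the orthogonal projection of $\lambda$ onto the span of the support of $\nu$, and $h_{T_s(\nu)}$ is a norm on that span. Thus $F$ has a global minimizer $\lambda_0$, and $h_{T_s(\nu)}(\lambda_0)\le2s$.

Reweight the law of $g\sim\nu$ by $e^{\langle\lambda_0,g\rangle}$, and reweight the law of $X$ by $\exp(\frac m{2s}\langle\lambda_0,p\rangle)$. From now on, $g$ and $X$ have these normalized laws, and primes denote independent copies. The second weight lies in $[e^{-m},e^m]$, so $X$ has density at most $e^{2m}/|M|$. Hence

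$$H(X)\ge\ln|M|-2m.\tag{6}$$

Let $\nu'$ be the law of $(g-g')/2$. It is symmetric and supported on $B_0$. The inequality $F(\lambda_0+w/2)+F(\lambda_0-w/2)\ge2F(\lambda_0)$ says exactly that

$$\ln\mathbb E\exp\left(\frac m{4s}\langle w,p-p'\rangle\right)\le\frac ms\Lambda_{\nu'}(w)\qquad\text{for all }w.\tag{7}$$

**Step 3: summing independent copies.** Put $N=\mathcal E+T_t(\nu')$, and let $\|\cdot\|_N$ be the norm with unit ball $N$. Take $2k$ independent copies $X_l,X_l'$ of $X$, and set

$$Y=\frac1{4k}\sum_{l=1}^k(p_l-p_l'),\qquad Z=\frac1{\sqrt{2k}}\sum_{l=1}^k(X_l-X_l').$$

If $h_N(w)\le1$, then (7) applied to $tw$, together with Lemma 1(d), gives

$$\ln\mathbb E\,e^{m\langle w,Y\rangle}\le\frac{km}{s}\Lambda_{\nu'}(tw)\le m.$$

The dual unit ball $\{h_N\le1\}$ has a $1/2$-net of at most $5^m$ points, and $\|Y\|_N$ is at most twice the maximum of $\langle w,Y\rangle$ over this net. Therefore $\mathbb E\|Y\|_N\le2(1+\ln5)$.

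Now

$$Z=2\sqrt2\,Y+\frac1{\sqrt{2k}}\sum_{l=1}^k\big(X_l^0-(X_l')^0\big).$$

The last term has second moment at most $1$ in the norm of $\mathcal E$, and $\mathcal E\subseteq N$. It follows that $\mathbb E\|Z\|_N\le16$.

The integral of $e^{-m\|z\|_N/16}$ is $m!\,(16/m)^m|N|\le16^m|N|$. Comparing the law of $Z$ with the corresponding density gives

$$H(Z)\le\ln|N|+m\ln16+m.$$

The entropy power inequality gives $H(Z)\ge H(X)$. With (6), this proves (5).

**Step 4: extremality.** By Lemma 1(a,b) and $t\ge1$, we have $T+T_t(\nu')\subseteq4T_t((\nu_*+\nu')/2)$. This set has volume at most $2\cdot4^m|T|$ by part (a). Using (5) and the two coverings from Milman's theorem,

$$|T+k^{-1/2}T_s(\nu)|\le C_M^m|M|\le(16e^3C_M^2)^m\,|T+T_t(\nu')|\le C_0^m|T|.$$

A maximal family of disjoint translates of $T$ centered in $k^{-1/2}T_s(\nu)$ therefore has at most $C_0^m$ members. The corresponding translates of $2T$ cover that set. ∎

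### A.3 Proof of Lemma 3

Draw $z$ uniformly from $T$. Let $\rho_z$ be the unique minimizer of $D(\cdot\|\nu)$ among distributions with mean $z$, so that $D(\rho_z\|\nu)\le t$. Then draw $S\sim\mathbb P_{\rho_z,q}^n$.

As a reference law $\Pr_0$, draw $z$ in the same way and draw $S\sim\mathbb P_{\nu,q}^n$ independently. By convexity, the relative entropy of the true law of $(z,S)$ with respect to the reference is at most $nqt$.

Let $F_S$ be the span of $g_1,\dots,g_n$. Markov's inequality gives $\Pr[\dim F_S>20nq]\le0.05$. Consider the event

$$\mathcal G=\{\dim F_S\le20nq\ \text{ and }\ z\in F_S+bM_S\}.$$

Since $z\in M_S$ and $b\le1$, this event implies $z\in(F_S\cap2M_S)+bM_S$. The standard volume bound inside $F_S$ covers $F_S\cap2M_S$ by at most $(5/\eta)^{20nq}$ translates of $\eta M_S$. Thus $\Pr_0[\mathcal G]$ is at most the left side of (3). Data processing for the indicator of $\mathcal G$ gives

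$$\Pr[\mathcal G]\le\frac{nqt+\ln2}{20(nqt+1)}\le0.05.$$

So $z\notin F_S+bM_S$ with probability at least $0.9$. Fix a value of $z$ for which the conditional probability is at least $0.9$, and put $\rho=\rho_z$. A functional separating $z$ from the closed convex set $F_S+bM_S$ must vanish on $F_S$. Normalizing it so that $h_{M_S}(v)=1$ gives (4). ∎

### A.4 Proof of Theorem 3

Fix an absolute constant $b_0\in(0,1)$ with $10C_0^2\sqrt{5b_0}\le1/e$. Let $A>8/b_0^2$ be a large absolute integer, specified in Case 2. Set

$$k=\max\{1,\lfloor(b_0\theta/2)^2\rfloor\},\qquad t=100+\frac{\ln(2/\beta)}k,\qquad q=\min\left\{1,\frac m{1000nt}\right\}.$$

Since $k\ge(b_0\theta)^2/8$, we have $t\le C(1+\epsilon^2\ln(1/\beta))$. It therefore suffices to obtain (2) with $r=1/A$.

Take $\nu_*$ and $T$ from Lemma 2, and put

$$R=\frac1{2A}T_{2At}(\nu_*).$$

Lemma 1(a) gives $R\subseteq T$. Lemma 2(b) covers $\sqrt{2A}\,R$ by $C_0^m$ translates of $2T$.

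The set $R$ controls the contribution of rare events to the mean:

$$D(\rho\|\nu_*)\le t\ \text{ and }\ \rho(E)\le1/A\quad\Longrightarrow\quad\int_Eg\,d\rho\in2R.\tag{8}$$

To see this, assume $\rho(E)>0$. Splitting the relative entropy over $E$ and its complement gives $\rho(E)\,D(\rho(\cdot\mid E)\|\nu_*)\le t+\ln2$. The probability measure

$$A\rho(E)\,\rho(\cdot\mid E)+(1-A\rho(E))\,\nu_*$$

then has relative entropy at most $2At$. Its mean is $A\int_Eg\,d\rho$, which proves (8).

**Case 1: $b_0\theta\ge2$.** Let

$$M_S=T+k^{-1/2}T_{kt}(\mu_S)+\sqrt{2A}\,R.$$

By Lemma 2(b), $|M_S|\le(5C_0^2)^m|T|$. Take $b=\eta=b_0$. Since $20nq\le m/2$, the left side of (3) is at most $(10C_0^2\sqrt{5b_0})^m\le e^{-m}$. Also $20(nqt+1)\le m$, so (3) holds.

Take $\rho$ and $v$ from Lemma 3, and set $w=2v/b_0$. We have $h_{T_{kt}(\mu_S)}(v)\le\sqrt k$ and $2\sqrt k/b_0\le\theta$. Lemma 1(d) gives

$$\mu_S\{|\langle w,\cdot\rangle|>\theta\}\le2e^{-kt}\le\beta.$$

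Let $E=\{\langle v,\cdot\rangle\ge b_0/2\}=\{\langle w,\cdot\rangle\ge1\}$. By (4),

$$\int_E\langle v,g\rangle\,d\rho\ge b_0/2>\sqrt{2/A}\ge2h_R(v).$$

Now (8) forces $\rho(E)>1/A$, and (2) follows.

**Case 2: $b_0\theta<2$.** Here $k=1$, and we need a volume ratio close to one in each dimension. Put

$$N_S=T_{t+\ln2}\big((\nu_*+\mu_S)/2\big).$$

By Lemmas 1(a,b) and 2(a), this body contains $T$ and $T_t(\mu_S)$, and $|N_S|\le2\cdot1.01^m|T|$.

By Minkowski's theorem on mixed volumes, $\varphi(\lambda)=|N_S+\lambda R|/|N_S|$ is a polynomial with nonnegative coefficients for $\lambda\ge0$. Hence $\ln\varphi$ is convex in $\ln\lambda$. The inclusion and covering of $R$ give

$$\varphi(0.01)\le1.01^m,\qquad\varphi(\sqrt{2A})\le(3C_0)^m.$$

For $A\ge200$, interpolation yields

$$\varphi(20)\le1.01^m(3C_0)^{\alpha m},\qquad\alpha=\frac{\ln2000}{\ln(100\sqrt{2A})}.$$

Choose $A$ large enough that the right side is at most $1.02^m$. Then $M_S=N_S+20R$ satisfies $|M_S|\le2\cdot1.031^m|T|$.

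Take $b=0.9$ and $\eta=0.01$. Since $1.031\cdot0.91<e^{-0.06}$, condition (3) follows from

$$20nq(t+\ln500)+20+\ln2\le0.022m+21\le0.06m.$$

Take $\rho$ and $v$ from Lemma 3, and set $w=4v/3$. Since $\theta\ge4/3$, Lemma 1(d) gives $\mu_S\{|\langle w,\cdot\rangle|>\theta\}\le2e^{-t}\le\beta$. For $E=\{\langle v,\cdot\rangle\ge3/4\}$, (4) gives

$$\int_E\langle v,g\rangle\,d\rho\ge0.15>0.1\ge2h_R(v).$$

Again (8) forces $\rho(E)>1/A$, and (2) follows. ∎

### A.5 Proof of Theorem 4

We replace the entropy body by a polytope of maximal volume. Sampling its vertices to represent a mean is the idea of Maurey's empirical method, used in [19].

The ε-net theorem [18, 5] gives an integer $N_0\le Cm\beta^{-1}\ln(2/\beta)$ with the following property. For every $S$, some set $\Xi_S\subseteq B_0$ of at most $N_0$ points meets every open halfspace of $\mu_S$-measure greater than $\beta/2$.

Let $V(N)$ be the largest volume of $\operatorname{conv}\{\pm z_1,\dots,\pm z_N\}$ with all $z_j\in B_0$. A basis in $B_0$ of maximal determinant shows that $V(m)\ge|B_0|/m!$. Since $V\le|B_0|$ and $m!\le2^{m^2}$, some $N=m+jN_0$ with $0\le j<m^2$ satisfies

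$$V(N+N_0)\le2V(N).$$

Let $T$ attain $V(N)$, let $\nu$ be uniform on its $2N$ generating points, and put $t=\ln(2N)\le C\ln(d/\beta)$. Then $T=T_t(\nu)$. The body $M_S=\operatorname{conv}(T\cup\Xi_S\cup-\Xi_S)$ has volume at most $2|T|$. Set

$$\Delta=\frac{20n(t+\ln(5m))+22}{m}.$$

If $\Delta\ge1/4$, the claim is trivial for a suitable $C$. Otherwise, (3) holds with $\Gamma=2$, $q=1$, $\eta=1/m$ and $b=1-\Delta$.

Take $\rho$ and $v$ from Lemma 3, and set $w=4v/3$. Since $|\langle v,\cdot\rangle|\le1$ on $\Xi_S$, we have $\mu_S\{|\langle w,\cdot\rangle|>\theta\}\le\beta$. Under $\rho$, the variable $1-\langle v,g\rangle$ is nonnegative and has mean at most $\Delta$. Markov's inequality gives $\rho\{\langle w,\cdot\rangle\ge1\}\ge1-4\Delta$. This is (2) with the required value of $r$. ∎

### A.6 Proofs of Corollaries 1 and 2

**Corollary 1.** Given $S$, run the local bound while answering every request with the correct label. Call its output $U_0$, and pad the run to exactly $Q$ requests. Let $\pi_S$ be the law of a uniformly chosen request. On any ideal pair, the actual output has the law of $U_0$.

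Apply Theorem 3 or Theorem 4 with $\beta=1/(100Q)$, whichever gives the larger error bound $r$. Suppose its conclusion holds for $S$. With probability at least $1-Q\beta=0.99$, the model $\mathcal A_S$ answers all requests of this run correctly. Using the same random choices, the run on $\mathcal A_S$ then also outputs $U_0$. Validity gives

$$\Pr[U_0\ge r]\ge0.9-0.01-0.01=0.88.\qquad∎$$

**Corollary 2.** Let $\pi_S$ be the law of a uniformly chosen generated neighbor. Apply Theorem 3 with $\beta=\alpha\tau$, where $\alpha\in(0,1/2]$. Under the assumption on $n$, the true error is at least $c/(1+\ln(1/\alpha))$ with probability at least $0.9$.

For such $S$, Markov's inequality gives $\mathbb E[\widetilde n/n\mid S]\le\beta/\tau=\alpha$. Thus $\widetilde n/n\le2\alpha$ with conditional probability at least $1/2$. Since (1) fails with probability at most $0.01$,

$$u\ge\frac c{1+\ln(1/\alpha)}-2\alpha.$$

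A sufficiently small absolute $\alpha$ makes the right side a positive constant. ∎

## Appendix B. Proofs of Theorem 5 and Corollary 3

**Theorem 5.** If $d_\kappa=d$, the claim is the realizable VC bound [5]: with probability at least $0.99$, every linear model with zero training error has true error at most $C(d/n)\ln(2+n/d)$. Assume now that $d_\kappa<d$. The zero model receives the output $1$, so let $a=\mathcal A_S\ne0$.

**Step 1: passing the test implies a margin.** We use the blocking argument of Montgomery-Smith [22]. Put $J=\lfloor\frac12\log_{11}(d\kappa)\rfloor\ge1$. Sort the coordinates of $a$ by decreasing magnitude and deal them cyclically into blocks $a^{(1)},\dots,a^{(J)}$. Rescale $a$ so that $\sum_j\|a^{(j)}\|_2=4/\epsilon$.

Write $a=a'+a''$, where $a'$ retains the $\min\{J,d\}$ largest coordinates. These coordinates lie in distinct blocks, and every block has squared norm at least $\|a''\|_2^2/J$. Hence

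$$\|a'\|_1\le\frac4\epsilon,\qquad\|a''\|_2\le\frac4{\epsilon\sqrt J}.$$

For uniform $\xi$, the variables $Z_j=\langle a^{(j)},\xi\rangle$ are independent and symmetric. They satisfy $\mathbb EZ_j^2=\|a^{(j)}\|_2^2/3$ and $\mathbb EZ_j^4\le3(\mathbb EZ_j^2)^2$. The Paley–Zygmund inequality gives

$$\Pr[Z_j\ge\|a^{(j)}\|_2/4]\ge3/32>1/11.$$

Consequently $\Pr[\epsilon\langle a,\xi\rangle\ge1]\ge11^{-J}\ge(d\kappa)^{-1/2}$.

By symmetry, each neighbor of a sample with $y_i\langle a,x_i\rangle\le1$ is misclassified with at least this probability. If there are more than $6\sqrt{d/\kappa}$ such samples, the test passes with probability at most $e^{-6}<0.005$. Moreover, $\sqrt{d/\kappa}\le d/\ln(d\kappa)\le d_\kappa$. It remains to bound the error of models with at most $6d_\kappa$ such samples.

**Step 2: a margin bound.** We combine the sampling argument of [6] with the Gaussian argument of [7]. Put

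$$\ell=\ln(2+n/d_\kappa),\qquad k=\lceil256\ell/\epsilon^2\rceil,\qquad\sigma^2=\frac1{16\ell d}.$$

Draw iid vectors $V_1,\dots,V_k$ from zero and the signed coordinate vectors, with mean $\epsilon a'/4$. Independently draw $G\sim N(a'',\sigma^2I)$, and set

$$\bar a=\frac4{\epsilon k}\sum_{j=1}^kV_j+G.$$

For $x\in B$, the variable $\langle\bar a-a,x\rangle$ is centered and sub-Gaussian with variance proxy $16/(\epsilon^2k)+\sigma^2d\le1/(8\ell)$. Each of its tails at $1/2$ has probability at most $e^{-\ell}\le d_\kappa/n$.

As a prior, take each $V_j$ uniform on its $2d+1$ values and take $G\sim N(0,\sigma^2I)$. The relative entropy of the law above with respect to this prior satisfies

$$\mathrm{KL}\le k\ln(2d+1)+\frac{\|a''\|_2^2}{2\sigma^2}\le Cd_\kappa\ell.$$

The PAC-Bayes inequality [23] states that, for a loss in $[0,1]$ and with probability at least $1-\delta$, the average true and empirical losses of every posterior satisfy

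$$L\le2\hat L+\frac{2(\mathrm{KL}+\ln(1/\delta))}{n}.$$

Apply it with $\delta=0.005$ to the loss $\mathbf 1\{y\langle\bar a,x\rangle\le1/2\}$. The tail bound gives $\mathcal R(a)\le L+d_\kappa/n$ and $\hat L\le7d_\kappa/n$. Thus $\mathcal R(a)\le Cd_\kappa\ell/n$. The two failure probabilities sum to at most $0.01$. ∎

**Corollary 3.** If $n\le d/(1+\epsilon^2\ln(d\kappa))$, then $Q=n\kappa\le d\kappa$. Corollary 1 gives $U\ge c>r_0$ with probability at least $0.88$ on some ideal pair.

In the maximum norm, every ideal pair passes the test of Theorem 5, so $O(d_\kappa)$ samples suffice. When $\ln(d\kappa)\le d/\ln d$, we have $d_\kappa\le3d/(1+\epsilon^2\ln(d\kappa))$. ∎
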